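\documentclass[acmsmall,screen,nonacm]{acmart}
\usepackage{amsmath,amsthm,array}
\setcopyright{none}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\B}{\mathrm{B}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Reg}{\mathrm{Reg}}

\title[How Much Exact Inference Can Change Code Selection]{How Much Exact
Inference Can Change Code Selection: Fixed-Prior Sharp Bounds and
Budget-Free Regret for B4}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\begin{abstract}
The B4 selector ranks $N$ generated programs against $M$ generated tests by
scoring whole groups of programs with the same execution signature. Cai
bounded the log-gap between this score and the exact candidate marginal.
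That bound ignores the test outcomes, grows with $N$, and was shown to be
sharp only as the priors degenerate. We give a two-sided bound that is
strictly tighter for every prior and every nontrivial group. For each fixed
prior, we then find the exact supremum of the gap once enough candidates lie
outside the group. The worst case is $N/e+O(\log N)$, compared with
$N\log2+O(\log N)$ for the earlier bound, and actual changes of decision
attain it. For large $N$ we also obtain the necessary and sufficient
prior--budget condition for whole-group maximum a posteriori optimality.
Under the model itself, the dependence on the budget disappears. The expected
loss of success probability, maximized over all $N$, is within prior-dependent
constants of the probability that one incorrect program has the correct
signature, for every $M\ge3$. For B4's priors this is $\Theta(M^{-2}\log M)$.
An appendix shows that, under those priors, exact marginalization solves the
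two-test failure family for which Cai left the question open.
\end{abstract}
\maketitle

\section{Introduction}
A developer who selects among generated programs using generated tests sees
only a pass/fail matrix. B4~\cite{b4} scores the hypothesis that all programs
with a given row are correct. The Bayes action for delivering one program
also counts hypotheses in which only part of that group is correct. How much
is lost by omitting them?

Cai~\cite{cai} gave the best answer known to us. With a
$\mathrm{Beta}(a,b)$ prior on the fraction of correct candidates, the omitted
hypotheses raise the log-score of a group of size $k$ by at most
\begin{equation}
U_k(N-k+b)\le\frac{(N+b-1)^2}{4(a+1)},\qquad\text{where}\quad
U_k(x):=\sum_{i=1}^{k-1}\log\Bigl(1+\frac{x}{a+i}\Bigr).
\label{eq:cai}
\end{equation}
Cai also proved that whole groups attain the joint maximum a posteriori (MAP)
value when $a\ge N+b-3$. The sharpness proof for \eqref{eq:cai} sends two
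hyperparameters to infinity and explicitly does not cover a fixed prior.
Moreover, \eqref{eq:cai} is uninformative for $N\gg\sqrt a$, however many
tests are run.

We trace both limitations to one omitted quantity: the probability of a
\emph{collision}, in which an incorrect program reproduces the correct row.
Retaining it answers three questions.

\begin{enumerate}
\item \textbf{RQ1: How strong must the prior be for whole-group MAP
optimality?} With the other hyperparameters fixed and $N$ large, there is an
explicit necessary and sufficient threshold for $a$. It is asymptotic to
$N/e$ (Theorem~\ref{thm:map}).
\item \textbf{RQ2: How large can the correction be for a given prior?}
Theorem~\ref{thm:bound} strengthens \eqref{eq:cai} matrix by matrix, and
Theorem~\ref{thm:sup} gives the exact supremum over matrices. Changed
decisions attain the worst case asymptotically: B4's choice can be less likely
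to be correct than the Bayes choice by a factor $\exp(N/e+O(\log N))$, and by
no more (Theorem~\ref{thm:loss}).
\item \textbf{RQ3: Must the guarantee deteriorate with the budget?} Not in
expectation under the model. Theorem~\ref{thm:upper} bounds B4's regret
uniformly over all $N$ by a quantity that decays polynomially in $M$.
Theorem~\ref{thm:lower} gives a matching lower bound for every prior.
\end{enumerate}

All results concern B4's own likelihood. We propose no new selector and report
no experiments.

\section{Related work and scope}
\paragraph{The B4 model and its exact analysis.}
Chen et al.~\cite{b4} introduced the model and the whole-group score. Their
approximation theorem concerns error in the priors. From Cai~\cite{cai} we
take the marginal formula, the idea of a margin certificate, and the
large-$N$ limit of the score. Cai's appendix also gives a family with $M=2$
on which B4 fails, but that family has an observationally identical twin.
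Our lower bound shows that failure has positive prior probability for every
$M\ge3$, where the correct signature is identifiable.

\paragraph{Other guarantees for test-based selection.}
Menet et al.~\cite{menet} analyze functional-similarity estimators and compare
them empirically with B4. ZeroCoder~\cite{zerocoder} recalibrates B4's
hyperparameters during training. CPE~\cite{cpe} certifies that unexecuted
cells cannot alter the choice of a monotone consensus score. These works
change the estimator, the prior, or the observed cells; we keep all three
fixed.

\paragraph{Standard inference tools.}
The whole-group score is an integrated completed likelihood~\cite{icl}.
The asymptotic bias of hard assignments~\cite{bryant} and their
information-theoretic comparison with soft assignments~\cite{kearns} are
classical. Identifiability of two-component product mixtures from three
coordinates is also known~\cite{kruskal,allman}; we use the familiar vanishing
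of $2\times2$ minors under a product law. Combining an exponentially powerful
test with a change of measure follows Schwartz~\cite{schwartz}. We also use
P\'olya urns, Hoeffding's inequality~\cite{hoeffding}, and standard
Gamma-function estimates~\cite{nist}. Our contribution consists of the bounds
summarized in Table~\ref{tab:scope}.

\begin{table}[t]
\caption{Earlier and present guarantees. Hyperparameters other than $a$ are
fixed throughout, and $a$ is also fixed in the last row.}
\label{tab:scope}
\centering\small
\begin{tabular}{lll}
\toprule
Quantity & From Cai~\cite{cai} & This paper\\
\midrule
Correction on a given matrix & $\le U_k(N-k+b)$ & $\le U_k(\rho\,(N-k+b))$, $\rho<1$\\
Worst decision loss, $a$ fixed & $\le N\log2+O(\log N)$ & $=N/e+O(\log N)$\\
Worst decision loss, $a/N\to\infty$ & $\le(1+o(1))N^2/(4a)$ & $=(1+o(1))N^2/(4ea)$\\
Whole-group MAP, large $N$ & if $a\ge N+b-3$ & iff $a\ge a_*(N)\sim N/e$\\
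Supremum over $N$ of expected regret & no nontrivial bound & $\Theta(\kappa_M)$, see \eqref{eq:kappa}\\
\bottomrule
\end{tabular}
\end{table}

\section{Model, scores, and collision moments}
Draw independently $\pi\sim\mathrm{Beta}(a,b)$,
$\eta\sim\mathrm{Beta}(a_y,b_y)$ and $\theta_t\sim\mathrm{Beta}(a_t,b_t)$ for
$t\in\{0,1\}$, with all shapes positive. Given these, the candidate labels
$X_1,\dots,X_N$ are Bernoulli$(\pi)$ and the test labels $Y_1,\dots,Y_M$ are
Bernoulli$(\eta)$, all independent. Row $E_i$ of the matrix
$E\in\{0,1\}^{N\times M}$ equals $Y$ when $X_i=1$. The cells of the other
rows are independent, with $E_{ij}\sim\mathrm{Bernoulli}(\theta_{Y_j})$.
By \emph{B4's priors} we mean $b=b_y=a_1=b_1=a_0=1$ and $a,a_y,b_0\ge1$.
This class contains the published defaults and the prior grid studied
in~\cite{cai}.

Fix an observed row, or \emph{signature}, $r$ of multiplicity $k=k_r$, and put
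\[
n=N-k,\qquad c=n+b,\qquad s_t=a_t+b_t .
\]
\emph{Block $t$} consists of the $m_t$ columns with $r_j=t$. Let $d_t$ count
the cells in that block that disagree with $r$. Each of the $n$ outside rows
disagrees somewhere, so $d_1+d_0\ge n$.
Integrating out the parameters shows that a configuration with $Y=r$ and
$\ell$ specified correct members of this group has joint probability with $E$
equal to
\begin{align}
w_r(\ell)={}&\B(a+\ell,N-\ell+b)\,\B(m_1+a_y,m_0+b_y)\nonumber\\
&\cdot\B\bigl(a_1+(N-\ell)m_1-d_1,\,b_1+d_1\bigr)\,
\B\bigl(b_0+(N-\ell)m_0-d_0,\,a_0+d_0\bigr),
\label{eq:weight}
\end{align}
times a constant depending only on the prior. Complementing $E$ has the effect
of exchanging $(a_1,b_1,a_y)$ with $(b_0,a_0,b_y)$.

The whole-group rule picks a candidate from a group $\hat r$ maximizing
$S_r=\log w_r(k_r)$. Ties may be broken by any rule that does not use the
latent variables. The Bayes action maximizes the posterior probability that
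the chosen candidate is correct. Counting its possible correct companions,
as in~\cite[Theorem~1]{cai}, shows that this probability is proportional to
\[
A_r=\sum_{\ell=1}^k\binom{k-1}{\ell-1}w_r(\ell);\qquad\text{we write }L_r=\log A_r .
\]
The nonempty joint-MAP value is $\max_r\max_{1\le\ell\le k_r}w_r(\ell)$.

\subsection{The correction as a sum of moments}
Set $u_1=a_1+nm_1-d_1$, $v_1=b_1+d_1$, $u_0=b_0+nm_0-d_0$ and $v_0=a_0+d_0$.
Let $\xi_t\sim\mathrm{Beta}(u_t,v_t)$ be independent. These are the posterior
laws of $\theta_1$ and $1-\theta_0$ under the whole-group hypothesis. With
$(x)_j$ the rising factorial, define the \emph{collision moments}
\[
\mu_j=\Ex\bigl[(\xi_1^{m_1}\xi_0^{m_0})^j\bigr]
=\prod_{t\in\{0,1\}}\frac{(u_t)_{jm_t}}{(u_t+v_t)_{jm_t}} .
\]
Then \eqref{eq:weight} gives
\begin{equation}
\frac{w_r(k-j)}{w_r(k)}=\frac{(c)_j\,\mu_j}{(a+k-j)_j},\qquad
e^{L_r-S_r}=\sum_{j=0}^{k-1}\binom{k-1}{j}\frac{(c)_j\,\mu_j}{(a+k-j)_j}.
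\label{eq:moments}
\end{equation}
Bound \eqref{eq:cai} results from replacing every $\mu_j$ by one. For example,
take Cai's rows $00,01,01,11$ with all shapes one. Group $01$ has $c=3$ and
$\mu_1=1/4$, so $e^{L_r-S_r}=11/8$, whereas \eqref{eq:cai} allows $5/2$.

\section{The collision envelope and the exact prior--budget threshold}
Put
\[
\beta=\min\{b_1,a_0\},\qquad
n_0=\max\Bigl\{2s_1,\ 2s_0,\ \frac{s_1^2+s_0^2}{\max\{b_1,a_0\}}\Bigr\}.
\]
For uniform priors on $\theta_1$ and $\theta_0$, we have $n_0=8$. Call $r$
\emph{undominated} if no other observed signature passes every test that $r$
passes.

\begin{lemma}[Collision envelope]
\label{lem:envelope}
Let $n\ge1$.
\begin{enumerate}
\item[(i)] If $n\ge n_0$, then $\mu_j\le(n/(n+j))^{n+\beta}$ for all $j\ge0$.
\item[(ii)] If $r$ is undominated and $n\ge2a_1+b_1-1$, then
$\mu_j\le(n/(n+j))^{n+b_1}$ for all $j\ge0$.
\item[(iii)] For given $k$ and $n$, there is one sequence of matrices along
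which $\mu_j\to(n/(n+j))^{n+\beta}$ for every $j$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $\xi\sim\mathrm{Beta}(u,v)$ and $z\ge0$, we first check that
\begin{equation}
\log\Ex\xi^z\le-v\log\Bigl(1+\frac{z}{u+(v-1)_+/2}\Bigr).
\label{eq:beta}
\end{equation}
With $\psi$ the digamma function, the derivative of the left side is
\[
\psi(u+z)-\psi(u+v+z)
=-\int_0^\infty e^{-(u+z)\tau}\frac{1-e^{-v\tau}}{1-e^{-\tau}}\,d\tau .
\]
The fraction is at least $v\,e^{-(v-1)_+\tau/2}$. For $v\le1$ this follows
from concavity of $1-e^{-x}$, and for $v\ge1$ from
$\sinh(v\tau/2)\ge v\sinh(\tau/2)$. Integrating in $\tau$ and then in $z$
proves \eqref{eq:beta}.

(i) Since $u_t+v_t=s_t+nm_t$, inequality \eqref{eq:beta} implies
\[
\log\mu_j\le-\sum_{t:\,m_t\ge1}v_t\log(1+j/x_t),\qquad
x_t=\frac{u_t+v_t/2}{m_t}=n+\frac{s_t-v_t/2}{m_t}.
\]
If only block $t$ is nonempty, then $v_t\ge n+\beta\ge2s_t$. Hence $x_t\le n$,
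and the claim follows. If both blocks are nonempty, then
$v:=v_1+v_0\ge n+b_1+a_0$. Because $v_t(s_t-v_t/2)/m_t\le s_t^2/2$,
\[
\frac{v_1x_1+v_0x_0}{v}\le n(1+\delta),\qquad
\delta=\frac{s_1^2+s_0^2}{2n^2}.
\]
The function $x\mapsto\log(1+j/x)$ is convex and decreasing. Jensen's
inequality, followed by concavity of the logarithm, gives
\[
\log\mu_j\le-v\log\Bigl(1+\frac{j}{n(1+\delta)}\Bigr)
\le-\frac{v}{1+\delta}\log\Bigl(1+\frac jn\Bigr).
\]
Finally, $(n+\beta)\delta\le2n\delta\le\max\{b_1,a_0\}$, so
$v\ge(n+\beta)(1+\delta)$.

(ii) Now $d_1\ge n$, so $m_1\ge1$, $v_1\ge n+b_1>1$, and
\[
u_1+(v_1-1)/2=nm_1+(2a_1+b_1-1-d_1)/2\le nm_1 .
\]
Apply \eqref{eq:beta} to $\xi_1$ and bound $\xi_0$ by one.

(iii) By complementation we may assume $\beta=b_1$. Take $k$ all-one rows and
$n$ rows with a single zero each, in distinct columns. As $M\to\infty$ we have
$u_1\sim nM$ and $v_1=n+b_1$. Use $\mu_j=\B(u_1+jM,v_1)/\B(u_1,v_1)$ and
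\begin{equation}
\B(x,v)\sim\Gamma(v)\,x^{-v}\qquad(x\to\infty,\ v\text{ fixed}).
\label{eq:asym}
\end{equation}
This gives the stated limit.
\end{proof}

\begin{theorem}[Exact threshold for whole-group MAP]
\label{thm:map}
Fix all hyperparameters except $a$. There is $N_0$ such that, for $N\ge N_0$,
the whole-group rule attains the nonempty joint-MAP value on every matrix
with $N$ rows if and only if
\[
a\ge a_*(N):=(N+b-2)\Bigl(\frac{N-2}{N-1}\Bigr)^{N-2+\beta}-1 .
\]
\end{theorem}
\begin{proof}
For sufficiency, we show that $w_r(1)\le w_r(k)$ in every group. This is
enough because $w_r(\ell)$ is a constant times a product of moment sequences,
hence log-convex, and so is maximized at an endpoint~\cite[Theorem~2]{cai}.
Put $K=N-1$ and $j=k-1$, so that $n=K-j$. By \eqref{eq:moments},
\[
w_r(1)/w_r(k)=(c)_j\,\mu_j/(a+1)_j .
\]
This ratio is nonincreasing in $a$, so take $a=a_*(N)$. For large $N$ we then
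have $K/3\le a+1\le K$.

The function
\[
\chi(x)=\log\Bigl(1+\frac{b-1}{x}\Bigr)+(x-1+\beta)\log\Bigl(1-\frac1x\Bigr)
\]
is smooth in $1/x$ on $[0,1/2]$. Thus $|\chi'(x)|\le C/x^2$ for $x\ge2$, with
$C$ depending only on $b$ and $\beta$. Let $n_1=\max\{n_0,2,2C\}$. If
$n<n_1$, then $c\le a+1$ for large $N$, and the ratio is at most one. If
$n\ge n_1$, Lemma~\ref{lem:envelope}(i) bounds it by
\[
T_j=\frac{(K-j+b)_j}{(a+1)_j}\Bigl(1-\frac jK\Bigr)^{K-j+\beta}.
\]
Here $T_0=T_1=1$ and $T_{i+1}/T_i=Ke^{\chi(K-i)}/(a+1+i)$. Dividing by the
case $i=0$ gives, for $0\le i<j$,
\[
\log\frac{T_{i+1}}{T_i}=\chi(K-i)-\chi(K)-\log\Bigl(1+\frac{i}{a+1}\Bigr)
\le\frac{Ci}{K(K-i)}-\frac{i}{2K}\le0 .
\]
Therefore $T_j\le1$.

For necessity, let $a<a_*(N)$ and assume $\beta=b_1$ by complementation. Use
the matrices of Lemma~\ref{lem:envelope}(iii) with $k=2$. As $M\to\infty$,
\[
w_r(1)/w_r(2)\longrightarrow(a_*(N)+1)/(a+1)>1 .
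\]
Every other group $r'$ is a singleton with
$(m_1,m_0,d_1,d_0)=(M-1,1,N-3,N-1)$. By \eqref{eq:weight} and \eqref{eq:asym},
\[
\frac{w_{r'}(1)}{w_r(1)}\longrightarrow
\frac{b_y(N-1)}{b_1+N-3}\cdot\frac{\B(b_0,a_0+N-1)}{\B(b_0,a_0)} .
\]
This limit does not involve $a$ and is $O(N^{-b_0})$, so it is below one for
large $N$. For large $M$, the weight $w_r(1)$ then exceeds every whole-group
weight.
\end{proof}

\section{A correction bound that is sharp for each prior}
\begin{theorem}[Two-sided correction bound]
\label{thm:bound}
For any positive hyperparameters, $M\ge1$, and a group with $k\ge2$, let
$\rho=\mu_{k-1}^{1/(k-1)}$. Then
\begin{equation}
U_r^-:=(k-1)\log\Bigl(1+\frac{\mu_1c}{a+k-1}\Bigr)\ \le\ L_r-S_r\ \le\
U_r^+:=U_k(\rho c),
\label{eq:bound}
\end{equation}
and
\begin{equation}
\rho\le\exp\Bigl(-\frac{m_1(b_1+d_1)}{s_1+(N-1)m_1}
-\frac{m_0(a_0+d_0)}{s_0+(N-1)m_0}\Bigr)<1 .
\label{eq:rho}
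\end{equation}
In particular, $U_r^+$ is strictly below the bound $U_k(c)$ in
\eqref{eq:cai}. For $k=2$, both inequalities in \eqref{eq:bound} are
equalities.
\end{theorem}
\begin{proof}
Monotonicity of $L^j$ norms gives $\mu_1^j\le\mu_j\le\rho^j$ for
$0\le j\le k-1$. For the lower bound, insert $\mu_j\ge\mu_1^j$,
$(c)_j\ge c^j$ and $(a+k-j)_j\le(a+k-1)^j$ into \eqref{eq:moments}.

For the upper bound we prove that, for all $x>0$ and $0\le z\le1$,
\begin{equation}
\sum_{j=0}^{k-1}\binom{k-1}{j}\frac{(x)_j\,z^j}{(a+k-j)_j}\le e^{U_k(zx)} .
\label{eq:urn}
\end{equation}
Let $J$ count the red outcomes in $k-1$ draws from a P\'olya urn with initial
red weight $x$ and black weight $a+1$. Then
\[
\Prob(J=j)=\binom{k-1}{j}\frac{(x)_j\,(a+1)_{k-1-j}}{(a+1+x)_{k-1}},
\]
so the left side of \eqref{eq:urn} is
$\Ex[z^J]\prod_{i=1}^{k-1}(a+i+x)/(a+i)$. Whatever the past, draw $i$ is red
with probability at least $x/(a+i+x)$. Successive conditioning yields
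\[
\Ex[z^J]\le\prod_{i=1}^{k-1}\frac{a+i+zx}{a+i+x},
\]
which proves \eqref{eq:urn}. Take $x=c$ and $z=\rho$.

Block $t$ contributes $(k-1)m_t$ factors of the form $1-v_t/(u_t+v_t+i)$ to
$\mu_{k-1}$. Each denominator is at most $s_t+(N-1)m_t$, so $1-x\le e^{-x}$
gives \eqref{eq:rho}.
\end{proof}

\begin{corollary}[Two-sided certificate]
Put $U_r^\pm=0$ for singleton groups. If
$S_{\hat r}-S_r>U_r^+-U_{\hat r}^-$ for all $r\ne\hat r$, then $\hat r$
uniquely maximizes $L_r$. This condition holds whenever Cai's condition
$S_{\hat r}-S_r>U_{k_r}(N-k_r+b)$ does.
\end{corollary}
\begin{proof}
We have $L_r\le S_r+U_r^+<S_{\hat r}+U_{\hat r}^-\le L_{\hat r}$. The last
claim follows from $U_{\hat r}^-\ge0$ and $\rho<1$.
\end{proof}

\paragraph{A published snapshot.}
Cai prints a CodeContests matrix with $N=16$, $M=15$ and $a=b_0=100$. Its group
of size $12$ has $(m_1,m_0,d_1,d_0)=(1,14,1,29)$, so $\mu_1\approx0.039$ and
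$\rho\approx0.107$. Theorem~\ref{thm:bound} places the correction in
$[0.019,0.056]$. The reported exact value is $0.0194$, and the earlier bound
is $0.507$.

\medskip
We next maximize over matrices with the prior held fixed. For $\sigma>0$ and
$n=N-k\ge1$, define
\[
V_\sigma(N,k)=\log\sum_{j=0}^{k-1}\binom{k-1}{j}
\frac{(n+b)_j}{(a+k-j)_j}\Bigl(\frac{n}{n+j}\Bigr)^{n+\sigma}.
\]

\begin{theorem}[Exact fixed-prior supremum]
\label{thm:sup}
Fix any positive hyperparameters and let $n=N-k\ge n_0$. Over all matrices
with $N$ rows, with any number of columns, and their groups of size $k$,
\[
\sup\,(L_r-S_r)=V_\beta(N,k).
\]
An undominated group satisfies $L_r-S_r\le V_{b_1}(N,k)$ as soon as
$n\ge\max\{1,2a_1+b_1-1\}$, which is $n\ge2$ for B4's priors. For every
$\sigma>0$ and $n\ge1$,
\begin{equation}
V_\sigma(N,k)\le U_k\Bigl(\frac ne+b+1\Bigr)
\le\frac{\bigl(N-1+e(b+1)\bigr)^2}{4e(a+1)} .
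\label{eq:simple}
\end{equation}
\end{theorem}
\begin{proof}
The first two claims follow from \eqref{eq:moments} and
Lemma~\ref{lem:envelope}, since the sequence in part~(iii) approaches all the
moment bounds simultaneously.

The function $z\mapsto ze^{-n/z}$ has derivative $(1+n/z)e^{-n/z}\le1$ and
equals $n/e$ at $z=n$. With $z=n+i+1$, it follows that
\[
(n+b+i)\Bigl(\frac{n+i}{n+i+1}\Bigr)^{n+\sigma}
\le(z+b)e^{-n/z}\le\frac ne+b+1+i .
\]
Multiplying over $0\le i<j$ gives
$(n+b)_j(n/(n+j))^{n+\sigma}\le(n/e+b+1)_j$. Now \eqref{eq:urn} with $z=1$
proves the first inequality in \eqref{eq:simple}. The second follows from
$U_k(x)\le(k-1)x/(a+1)$ and the arithmetic--geometric mean inequality.
\end{proof}

A large correction need not affect the decision, since the corrected group
may already be the winner. We therefore compare two suprema over all matrices
with $N$ rows:
\[
\Gamma_N=\sup_E\max_r\,(L_r-S_r),\qquad
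D_N=\sup_E\,\bigl(\max_rL_r-L_{\hat r}\bigr).
\]
The \emph{decision loss} $D_N$ is the worst log-ratio between the posterior
success probabilities of the Bayes choice and B4's choice.

\begin{theorem}[Worst-case decision loss]
\label{thm:loss}
Fix all hyperparameters except $a$. As $N\to\infty$, we have
$D_N/\Gamma_N\to1$ uniformly in $a>0$. Both quantities equal
\[
\frac Ne+O(\log N)\quad\text{if $a$ is fixed},\qquad
(1+o(1))\frac{N^2}{4ea}\quad\text{if }a/N\to\infty .
\]
\end{theorem}
\begin{proof}
Since $L_{\hat r}\ge S_{\hat r}\ge S_r$, we have $D_N\le\Gamma_N$. We claim
that, for $N\ge4$ and $n=N-k\ge2$,
\begin{equation}
D_N\ge V_{b_1+a_0}(N,k)-\log\Bigl(1+\frac{N-2+b}{a+1}\Bigr).
\label{eq:losslower}
\end{equation}
Let $r$ consist of $m$ ones followed by $m'$ zeros, and take $k$ copies of it.
Add two copies of the row $r'$ obtained by changing the first entry to zero.
Add $n-2$ singleton rows $r''$, each obtained by changing a different one of
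the entries $2,\dots,n-1$ to zero. The statistics are
\[
\begin{array}{c|cccc}
 &m_1&m_0&d_1&d_0\\\hline
r&m&m'&n&0\\
r'&m-1&m'+1&n-2&N-2\\
r''&m-1&m'+1&n-1&N-1
\end{array}
\]
The test-prior factor of $r'$ or $r''$ is $(m'+b_y)/(m-1+a_y)$ times that of
$r$. As $m,m'\to\infty$, \eqref{eq:asym} therefore gives
\[
e^{S_{r'}-S_r}\sim C'm\,(m')^{3-N},\qquad
e^{S_{r''}-S_r}\sim C''(m')^{2-N},
\]
with positive constants independent of $m$ and $m'$. Fix $\varepsilon>0$ and
choose $m=\lceil e^\varepsilon(m')^{N-3}/C'\rceil$. Then
$S_{r'}-S_r\to\varepsilon$, and $r'$ is eventually the unique whole-group
winner. For group $r$, \eqref{eq:asym} gives
$\mu_j\to(n/(n+j))^{n+b_1+a_0}$, so $L_r-S_r\to V_{b_1+a_0}(N,k)$. Also
$L_{r'}-S_{r'}\le U_2(N-2+b)$. Letting $\varepsilon\to0$ proves
\eqref{eq:losslower}.

Groups with $n<\max\{n_0,2\}$ have correction at most $U_k(n+b)$, which is
both $O(\log N)$ and $O(N/(a+1))$, uniformly in $a$. For the other groups,
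termwise comparison gives $V_{b_1+a_0}\ge V_\beta-\max\{b_1,a_0\}\log N$.
Theorem~\ref{thm:sup} and \eqref{eq:losslower} now imply
\begin{equation}
\Gamma_N-O(\log N)\le D_N\le\Gamma_N\qquad\text{uniformly in }a .
\label{eq:close}
\end{equation}

Suppose $a$ is fixed. The $j$th summand in $V_\beta$ is
\[
\frac{(n+b)_j}{j!}\Bigl(\frac n{n+j}\Bigr)^{n+\beta}
\prod_{i=1}^j\frac{k-i}{a+k-i}.
\]
The last product lies between $(eN)^{-a}$ and one. By Stirling's formula, the
logarithm of the summand is $j\log(1+n/j)+O(\log N)$, with main term zero at
$j=0$. The main term increases in $j$, so
$V_\beta(N,k)=k\log(N/k)+O(\log N)$ uniformly in $k$. Maximizing over $k$
gives $N/e+O(\log N)$.

For general $a$, we use $n/(n+j)\ge(n/(n+1))^j$ and argue as for the lower
bound in \eqref{eq:bound}. At $k=\lfloor N/2\rfloor$ and fixed $\sigma$, this
yields
\begin{equation}
V_\sigma(N,k)\ge(k-1)\log\Bigl(1+\frac{(1+o(1))N}{2e(a+k-1)}\Bigr).
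\label{eq:half}
\end{equation}
If $a/N\to\infty$, then \eqref{eq:simple}, \eqref{eq:losslower} and
\eqref{eq:half} give the second formula. If $a/N$ is bounded, then
\eqref{eq:half} makes $\Gamma_N$ at least a constant times $N$, and
\eqref{eq:close} gives $D_N/\Gamma_N\to1$. Every sequence of pairs $(N,a)$
with $N\to\infty$ has a subsequence of one of these two kinds, which proves
uniformity.
\end{proof}

\section{A regret bound that does not depend on the budget}
\label{sec:regret}
Theorem~\ref{thm:loss} rules out a budget-free bound on the decision loss
that holds for every matrix. We now let the model generate the matrix. Let
$i_*$ and $\hat\imath$ be the candidates chosen by the Bayes and whole-group
rules, and define
\[
\Reg(N,M)=\Prob(X_{i_*}=1)-\Prob(X_{\hat\imath}=1).
\]
From \eqref{eq:cai} one obtains only
$\Reg(N,M)\le1-\exp(-\max_kU_k(N-k+b))$, which tends to one as $N\to\infty$.
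In this section, constants denoted by $C$ or implicit in $\asymp$ depend on
the eight hyperparameters and on nothing else.

Write $\vartheta=(Y,\pi,\theta_1,\theta_0)$. Given $\vartheta$, the rows are
iid with law
\[
p=\pi\delta_Y+(1-\pi)G .
\]
Here $G$ is the product law that flips coordinate $j$ of $Y$ with probability
$f_j$, equal to $1-\theta_1$ if $Y_j=1$ and to $\theta_0$ otherwise. Blocks
and their sizes $m_1,m_0$ now refer to $Y$. Put
\[
g=G(Y),\qquad \Lambda=\sum_jf_j,\qquad
\omega=\min\{\pi,1-\pi,\theta_1,1-\theta_0\},\qquad \kappa_M=\Ex g .
\]
Thus $g\le e^{-\Lambda}$, and $\kappa_M=\Prob(E_1=Y\mid X_1=0)$ is the prior
collision probability.

\begin{lemma}[Prior mass of weakly separating tests]
\label{lem:prior}
Let $\alpha=\frac12\min\{1,a,b,a_1,b_0\}$. For all $M\ge0$ and $0<\tau\le1$,
\[
\kappa_M\asymp\Ex\bigl[(m_1+1)^{-b_1}(m_0+1)^{-a_0}\bigr],\qquad
\Ex\bigl[\omega^{-\alpha}e^{-\tau\Lambda}\bigr]\le C\tau^{-b_1-a_0}\kappa_M .
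\]
For $M\ge2$,
\begin{equation}
\kappa_M\asymp
\frac{(\log M)^{\ind\{a_y=b_1\}}}{M^{a_0+\min\{a_y,b_1\}}}
+\frac{(\log M)^{\ind\{b_y=a_0\}}}{M^{b_1+\min\{b_y,a_0\}}} .
\label{eq:kappa}
\end{equation}
\end{lemma}
\begin{proof}
The first relation follows from \eqref{eq:asym} and
\[
\Ex[g\mid Y]=\frac{\B(a_1+m_1,b_1)\,\B(b_0+m_0,a_0)}{\B(a_1,b_1)\,\B(b_0,a_0)} .
\]
For the second, use $\omega\ge\pi(1-\pi)\theta_1(1-\theta_0)$. Given $Y$, the
resulting expectation factorizes. The $\pi$ factor is a finite constant. The
$\theta_1$ factor is a constant times
\[
\int_0^1f^{b_1-1}(1-f)^{a_1-\alpha-1}e^{-\tau m_1f}\,df
\le C(1+\tau m_1)^{-b_1}\le C\tau^{-b_1}(m_1+1)^{-b_1},
\]
as one sees by splitting the integral at $1/2$. The $\theta_0$ factor is
symmetric. Finally, the beta-binomial law of $m_1$ satisfies
\[
\Prob(m_1=m)\asymp(m+1)^{a_y-1}(M-m+1)^{b_y-1}M^{1-a_y-b_y}.
\]
Summing separately over $m\le M/2$ and $m>M/2$ gives the two terms of
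\eqref{eq:kappa}.
\end{proof}

The next lemma gives a statistic that distinguishes the correct signature
from a competitor, with a margin that does not involve $M$. For each
$y\in\{0,1\}^M$, fix a division of the columns into two parts that splits the
ones of $y$ as evenly as possible, and likewise its zeros. Let $\mathcal A_y$
be the set of rows that agree with $y$ on exactly one of the two parts. For a
distribution $q$ on rows and $y\ne r$, put
\[
\Delta_q(y,r)=q(y)\bigl(1-q(y)-q(r)\bigr)-q(\mathcal A_y).
\]

\begin{lemma}[A separating statistic]
\label{lem:test}
For every $\vartheta$ and every $r\ne Y$,
\[
\Delta_p(r,Y)\le0,\qquad \Delta_p(Y,r)\ge\omega^2/2-6e^{-\Lambda/2}.
\]
\end{lemma}
\begin{proof}
Let $\nu=(1-\pi)G$. Write $\nu_{11},\nu_{10},\nu_{01},\nu_{00}$ for the
$\nu$-masses of agreeing with $r$ on both of its parts, the first only, the
second only, and neither. Independence gives
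$\nu_{11}\nu_{00}=\nu_{10}\nu_{01}$. Since $p=\nu$ away from $Y$,
\begin{align*}
p(r)\bigl(1-p(r)-p(Y)\bigr)&\le\nu_{11}(\nu_{10}+\nu_{01}+\nu_{00})
=\nu_{10}(\nu_{11}+\nu_{01})+\nu_{01}\nu_{11}\\
&\le\nu_{10}+\nu_{01}\le p(\mathcal A_r).
\end{align*}
This is the first inequality.

The row $r$ differs from $Y$ in some coordinate $j$, so
$G(r)\le f_j\le1-\omega$. As $\pi(1-\pi)\ge\omega/2$,
\[
p(Y)\bigl(1-p(Y)-p(r)\bigr)\ge\pi(1-\pi)\bigl(1-g-G(r)\bigr)
\ge\tfrac\omega2(\omega-g).
\]
Each part associated with $Y$ has $\sum f_j\ge\Lambda/2-1$, so
$p(\mathcal A_Y)\le2e^{1-\Lambda/2}$. Together with
$\omega g/2\le e^{-\Lambda/2}/4$ and $2e+1/4<6$, this proves the second
inequality.
\end{proof}

\begin{theorem}[Budget-free regret]
\label{thm:upper}
For any positive hyperparameters there is a constant $C$ such that, for all
$N\ge1$ and $M\ge0$,
\[
\Reg(N,M)\le\min\Bigl\{\frac{Nb}{a+b},\ C\Bigr\}\,\kappa_M .
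\]
\end{theorem}
\begin{proof}
By conditioning on any randomness used for ties, we may take $\hat\imath$ and
$\hat r$ to be functions of $E$.

\emph{Step 1: reduction to collisions.}
Let $\mathcal D$ be the event that some incorrect candidate has row $Y$. For
an observed signature $y$, let $W_y(E)$ be the probability of observing $E$
together with $\{Y=y\}\cap\mathcal D^c$. On this event, the correct candidates
are exactly the members of group $y$. Thus $W_y(E)$ is a fixed multiple of
$w_y(k_y)$, and
\begin{equation}
W_y(E)\le W_{\hat r}(E).
\label{eq:winner}
\end{equation}
It follows that $\hat\imath$ maximizes $\Prob(X_i=1,\mathcal D^c\mid E)$ over
$i$. Hence
\begin{equation}
\Reg(N,M)\le\Prob(\mathcal D,\ X_{i_*}=1,\ X_{\hat\imath}=0).
\label{eq:reduction}
\end{equation}
The union bound $\Prob(\mathcal D)\le N\,\Ex[(1-\pi)g]=Nb\kappa_M/(a+b)$
proves the first estimate.

\emph{Step 2: four exceptional events.}
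Let $h_0\ge2$ be a large absolute integer, and put $h=\lfloor\Lambda\rfloor$.
Lemma~\ref{lem:prior} bounds each of the following by $C\kappa_M$:
\begin{align*}
\Prob(h<h_0)&\le e^{h_0}\,\Ex e^{-\Lambda},\\
\Prob(\mathcal D,\ \Lambda>2\log N)
 &\le\Ex[Ne^{-\Lambda};\Lambda>2\log N]\le\Ex e^{-\Lambda/2},\\
\Prob(\omega<e^{-h/40})&\le e\,\Ex[\omega^{-\alpha}e^{-\alpha\Lambda/40}],\\
\Prob(\hat r=Y,\ X_{\hat\imath}=0)&\le\Ex\min\{1,g/\pi\}
 \le\Ex[\omega^{-\alpha}e^{-\alpha\Lambda}].
\end{align*}
The last line uses the fact that, given $\vartheta$ and $E$, a candidate with
row $Y$ is incorrect with probability $(1-\pi)g/p(Y)$. The rest of the event
in \eqref{eq:reduction} is covered by the events
\[
\mathcal B_h=\Theta_h\cap\{Y\text{ is observed},\ \hat r\ne Y\},\qquad
\Theta_h=\{\lfloor\Lambda\rfloor=h,\ \omega\ge e^{-h/40}\},
\]
for integers $h_0\le h\le2\log N$. Fix such an $h$, so that $N\ge2$, and set
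$\varepsilon=e^{-h/20}/40$. If $h_0$ is large enough, then on $\Theta_h$
Lemma~\ref{lem:test} gives
\begin{equation}
\Delta_p(Y,r)\ge10\varepsilon\quad\text{for all }r\ne Y,\qquad\text{and also}\quad
g/\pi\le e^{-39h/40}\le\varepsilon^2/16 .
\label{eq:level}
\end{equation}
Moreover, $N\varepsilon^2\ge N^{4/5}/1600$ and
$\Prob(\Theta_h)\le e^{h+1}\Ex e^{-\Lambda}\le CN^2\kappa_M$.

\emph{Step 3: concentration.}
Let $q$ be the empirical row distribution. Let $Z$ be the largest of
$|q(y)-p(y)|$ and $|q(\mathcal A_y)-p(\mathcal A_y)|$ over the observed rows
$y$. For distinct observed $y$ and $r$, we have
$|\Delta_q(y,r)-\Delta_p(y,r)|\le4Z$. For every $\vartheta$,
\begin{equation}
\Prob(Z>\varepsilon\mid\vartheta)\le4Ne^{-N\varepsilon^2/4}.
\label{eq:hoeffding}
\end{equation}
This is trivial if $N\varepsilon<2$. Otherwise, condition on a row $E_i$ and
delete it, which changes empirical frequencies by at most
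$1/N\le\varepsilon/2$. Apply Hoeffding's inequality with deviation
$\varepsilon/2$ to the other $N-1\ge N/2$ rows, for the two sets $\{E_i\}$ and
$\mathcal A_{E_i}$, and sum over $i$.

Let $\mathcal T$ be the set of pairs $(E,y)$ such that $y\ne\hat r$ is an
observed row, $\Delta_q(y,\hat r)\ge6\varepsilon$, and the Hamming distance
$d(y,\hat r)$ is at most $N$. By \eqref{eq:level}, on $\mathcal B_h$ we have
$(E,Y)\in\mathcal T$ unless $Z>\varepsilon$ or some row is at distance more
than $N$ from $Y$. On $\Theta_h$,
\[
\Ex[e^{d(E_i,Y)}\mid\vartheta]\le e^{(e-1)\Lambda}\le e^2N^4 .
\]
Markov's inequality and a union bound therefore give
\begin{equation}
\Prob\bigl(\mathcal B_h,\ (E,Y)\notin\mathcal T\bigr)
\le CN^2\kappa_M\bigl(4Ne^{-N\varepsilon^2/4}+e^2N^5e^{-N}\bigr).
\label{eq:outside}
\end{equation}

\emph{Step 4: exchanging the truth and the winner.}
Given $\vartheta$, a row equal to $Y$ contributes $\pi+(1-\pi)g$ to the
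probability of $E$, and contributes $\pi$ to the probability of $E$ jointly
with $\mathcal D^c$. Other rows contribute equally to both. On $\Theta_h$, the
ratio of these two probabilities is at most
$(1+g/\pi)^N\le e^{N\varepsilon^2/16}$. We integrate over
$\Theta_h\cap\{Y=y\}$ and then use \eqref{eq:winner}. As each matrix has at
most $N$ observed rows,
\begin{equation}
\Prob\bigl(\Theta_h,\ (E,Y)\in\mathcal T\bigr)
\le e^{N\varepsilon^2/16}\sum_{(E,y)\in\mathcal T}W_y(E)
\le e^{N\varepsilon^2/16}\sum_{(E,y)\in\mathcal T}W_{\hat r}(E)
\le Ne^{N\varepsilon^2/16}\,\Prob(\mathcal S).
\label{eq:swap}
\end{equation}
Here $\mathcal S$ is the event that $Y=\hat r$ and $(E,y)\in\mathcal T$ for
some $y$. It places no restriction on $\vartheta$.

We bound $\Prob(\mathcal S\mid\vartheta)$ in two ways. On $\mathcal S$ we have
$\Delta_q(y,Y)\ge6\varepsilon$, whereas $\Delta_p(y,Y)\le0$ by
Lemma~\ref{lem:test}. Thus $Z>\varepsilon$, and \eqref{eq:hoeffding} applies.
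Also, on $\mathcal S$ some incorrect row lies within distance $N$ of $Y$. For
a row $R\sim G$,
\[
\Prob\bigl(d(R,Y)\le N\mid\vartheta\bigr)
\le e\prod_j\bigl(1-f_j(1-e^{-1/N})\bigr)\le e^{1-\Lambda/(2N)} .
\]
Hence $\Prob(\mathcal S\mid\vartheta)\le Ne^{1-\Lambda/(2N)}$. Take the
geometric mean of the two bounds and apply Lemma~\ref{lem:prior} with
$\tau=1/(4N)$:
\begin{equation}
\Prob(\mathcal S)\le4Ne^{-N\varepsilon^2/8}\,\Ex e^{-\Lambda/(4N)}
\le CN^{1+b_1+a_0}e^{-N\varepsilon^2/8}\kappa_M .
\label{eq:alternative}
\end{equation}

Combining \eqref{eq:outside}--\eqref{eq:alternative} with
$N\varepsilon^2\ge N^{4/5}/1600$ gives
\[
\Prob(\mathcal B_h)\le CN^{C}\exp(-N^{4/5}/25600)\,\kappa_M .
\]
There are at most $2\log N$ values of $h$. The sum is therefore at most a
constant times $\kappa_M$, uniformly in $N$.
\end{proof}

\begin{theorem}[Matching lower bound]
\label{thm:lower}
For any positive hyperparameters there is $c_*>0$ such that, for every
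$M\ge3$,
\[
\liminf_{N\to\infty}\Reg(N,M)\ge c_*\kappa_M,\qquad\text{while}\qquad
\lim_{N\to\infty}\Prob(E_{i_*}=Y)=1 .
\]
Consequently, $\sup_N\Reg(N,M)\asymp\kappa_M$ for $M\ge3$. For B4's priors
this order is $M^{-2}\log M$.
\end{theorem}
\begin{proof}
Conditioning on $\vartheta$ and $E$ shows that a selector $i=i(E)$ succeeds
with probability
\begin{equation}
\Ex\Bigl[\frac{\pi}{p(Y)}\ind\{E_i=Y\}\Bigr].
\label{eq:success}
\end{equation}

\emph{The Bayes rule.}
Regard the values of $p$ on a two-dimensional face of $\{0,1\}^M$ as a
$2\times2$ matrix. The measure $(1-\pi)G$ is positive and has determinant zero
on every face. So the determinant of $p$ is nonzero exactly on the faces
containing $Y$. Since $M\ge3$, each $r\ne Y$ lies on a face that avoids $Y$.
Thus $Y$ uniquely maximizes, over $r$, the smallest absolute determinant among
the faces through $r$. Replacing $p$ by the empirical distribution gives a
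selector whose row is eventually $Y$ almost surely. Its success tends to
$\Ex[\pi/p(Y)]$, the largest value that \eqref{eq:success} permits. By
optimality, the Bayes rule has the same limit. As $\pi/p(Y)>0$ almost surely,
this forces $\Prob(E_{i_*}=Y)\to1$.

\emph{The whole-group rule.}
Let $\lambda\le1/4$ be a small absolute constant. Let $\Omega$ be the event
that $\pi\in[1/4,1/2]$ and that $\sum f_j\in[\lambda,2\lambda]$ on each
nonempty block of $Y$. On $(0,1/2]$, the densities of $1-\theta_1$ and
$\theta_0$ are at least constant multiples of $f^{b_1-1}$ and $f^{a_0-1}$.
Hence $\Prob(\Omega\mid Y)$ is at least a constant times
$(m_1+1)^{-b_1}(m_0+1)^{-a_0}$. Lemma~\ref{lem:prior} gives
$\Prob(\Omega)\ge4c_*\kappa_M$ for some $c_*>0$.

We show that on $\Omega$ the complement $\bar Y$ eventually outscores $Y$.
Let $H$ be the binary entropy, and put
\[
\zeta=1-p(Y),\qquad \gamma=p(\bar Y),\qquad \phi_j=(1-\pi)f_j .
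\]
Both signatures eventually appear. They have the same two blocks, and
$\phi_j$ is constant on each block. The strong law and Stirling's formula
applied to \eqref{eq:weight}, as in~\cite[Appendix~A]{cai}, give almost surely
\begin{align*}
S_Y/N&\to F_Y=-H(\zeta)-\zeta\sum_jH(\phi_j/\zeta),\\
S_{\bar Y}/N&\to F_{\bar Y}
=-H(\gamma)-(1-\gamma)\sum_jH\Bigl(\frac{\phi_j-\gamma}{1-\gamma}\Bigr)
\ge-H(\gamma)-\sum_jH(\phi_j).
\end{align*}
The inequality uses concavity of $H$. From
$x-x^2\le H(x)-x\log(1/x)\le x$, we obtain
\[
F_{\bar Y}-F_Y\ge\zeta-\zeta^2-\frac1\zeta\sum_j\phi_j^2
+\Bigl(\zeta-\sum_j\phi_j\Bigr)\log\frac1\zeta-H(\gamma).
\]
On $\Omega$ we have $\lambda\le\Lambda\le4\lambda$ and
$\gamma\le(2\lambda)^3$. Since $\Lambda-\Lambda^2/2\le1-g\le\Lambda$, the
quantity $\zeta=(1-\pi)(1-g)$ is of order $\lambda$, and
$\sum_j\phi_j=\zeta+O(\lambda^2)$. All implied constants here are absolute.
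Furthermore, $\max_jf_j\le2\Lambda/3$: if both blocks are nonempty, each
carries at most two thirds of $\Lambda$, and otherwise $f_j=\Lambda/M$. Thus
$\sum_j\phi_j^2\le\frac23(\sum_j\phi_j)^2$, and
\[
F_{\bar Y}-F_Y\ge\zeta/3-O\bigl(\lambda^2\log(1/\lambda)\bigr)>0
\]
for a sufficiently small absolute $\lambda$.

So $\hat r\ne Y$ eventually, almost surely on $\Omega$. By
\eqref{eq:success} and dominated convergence,
\[
\liminf_N\Reg(N,M)\ge\Ex[\pi/p(Y);\Omega]\ge\Prob(\Omega)/4\ge c_*\kappa_M .
\]
The remaining claims follow from Theorem~\ref{thm:upper} and
\eqref{eq:kappa}.
\end{proof}

\begin{remark}
Conditioning the entire joint law on the existence of a correct candidate
changes neither rule. It multiplies the regret by a factor between one and
$(a+b)/a$, so the order $\kappa_M$ is unchanged.
\end{remark}

\section{What the bounds do and do not settle}
The results give two different answers about the value of exact inference.
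On a worst-case matrix, it can improve posterior success by a factor
exponential in $N$, and the exponent is $1/e$ for every fixed prior. On a
matrix drawn from the model, its expected benefit is $O(\kappa_M)$ however
many candidates are generated. More candidates do not remove the regret, but
more tests do. The failures behind the lower bound occur when incorrect
programs rarely disagree with the correct one on any test.

\subsection{Limits on practical use}
\textbf{Range of the constants.} Theorem~\ref{thm:bound}, the undominated
case of Theorem~\ref{thm:sup}, and the estimate $Nb\kappa_M/(a+b)$ are
explicit at small budgets. In contrast, $n_0$ grows quadratically in $b_0$
and exceeds practical budgets at the default $b_0\ge10^4$. We have not
optimized $N_0$, $C$ or $c_*$, and we do not determine the leading constant
of the regret.

\textbf{Extremal matrices.} The sharpness constructions let $M$ tend to
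infinity. With a prescribed number of tests, the worst case can be smaller.

\textbf{Model dependence.} The score inequalities are algebraic and apply to
any matrix that meets their stated conditions. The regret theorems assume
B4's likelihood and average over the prior used by the selector. They do not
predict accuracy when generated programs share systematic errors.

\appendix
\section{Exact marginalization on the two-test failure family}
Cai~\cite[Appendix~A]{cai} considers data generated with $M=2$, $Y=11$,
$\theta_1=1/2$ and $\pi=1-4\varepsilon$, where $0<\varepsilon\le1/100$. The
row law on $00,01,10,11$ is
$p^*=(\varepsilon,\varepsilon,\varepsilon,1-3\varepsilon)$. Cai proves that
B4's success tends to zero for every fixed prior, and that the same law arises
from $Y=00$ with
\[
\pi'=\frac{\varepsilon(1-4\varepsilon)}{1-3\varepsilon},\qquad
\theta_0'=\frac{1-3\varepsilon}{1-2\varepsilon}.
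\]
That paper leaves open whether the exact marginal succeeds. Let
$\varphi,\varphi_1,\varphi_0$ be the prior densities of
$\pi,\theta_1,\theta_0$.

\begin{proposition}[Limiting marginal odds]
For this family and any fixed prior, almost surely $A_{01}/A_{11}\to0$,
$A_{10}/A_{11}\to0$, and
\[
\frac{A_{11}}{A_{00}}\longrightarrow
\frac{1-3\varepsilon}{\varepsilon}\cdot\frac{a_y(a_y+1)}{b_y(b_y+1)}\cdot
\frac{\varphi(1-4\varepsilon)\,\varphi_1(1/2)}{\varphi(\pi')\,\varphi_0(\theta_0')} .
\]
For B4's priors the limit is at least $97$. The success probability of the
exact marginal rule then tends to $(1-4\varepsilon)/(1-3\varepsilon)$.
\end{proposition}
\begin{proof}
Write $\mathcal L(p)=\prod_ip(E_i)$. Up to a common constant,
\[
A_r=\Prob(Y=r)\,\Ex\Bigl[\frac{\pi}{p(r)}\mathcal L(p)\Bigm|Y=r\Bigr],
\]
where the expectation is over the prior. If $Y\in\{00,11\}$, then
$p=(x,z,z,w)$ with $w=1-x-2z$. For $Y=11$,
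\[
x=(1-\pi)(1-\theta_1)^2,\qquad z=(1-\pi)\theta_1(1-\theta_1).
\]
This map is a diffeomorphism from $(0,1)^2$ onto
$\mathcal O=\{(x,z):x,z>0,\ xw>z^2\}$. Its inverse is $\theta_1=z/(x+z)$,
$\pi=w-z^2/x$, and its absolute Jacobian is $x$. By symmetry, the case $Y=00$
maps $(\pi,\theta_0)$ onto the same set with absolute Jacobian $w$. In both
cases $\pi/p(Y)=1-z^2/(xw)$. If $Y\in\{01,10\}$, then
$p(00)p(11)<p(01)p(10)$, so these laws stay outside a neighborhood of $p^*$.

The empirical law $q$ tends to $p^*$ almost surely, and $\mathcal L(p)$ is
proportional to $\exp(-N\,\mathrm{KL}(q\|p))$. By Pinsker's inequality, this
divergence is eventually at least some $2\delta>0$ outside any given
neighborhood of $p^*$. It is eventually at most $\delta$ on a smaller
neighborhood. Hence $A_{01}$ and $A_{10}$ are exponentially negligible, and
the integrals for $A_{11}$ and $A_{00}$ concentrate at $p^*$. Their densities
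in $(x,z)$ are continuous and positive there, so the ratio of the integrals
tends to the ratio of these densities. With $x=\varepsilon$ and
$w=1-3\varepsilon$, this is the displayed limit.

For B4's priors, the first factor is at least $97$ and the second is at least
one. Also, $\varphi$ is nondecreasing, $\varphi_1=1$, and
$\varphi_0(\theta_0')=b_0(\varepsilon/(1-2\varepsilon))^{b_0-1}\le1$. So group
$11$ is eventually selected. A member of that group is correct with
probability $(1-4\varepsilon)/(1-3\varepsilon)$.
\end{proof}

\end{document}
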